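\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Decoder Error Probability of Gabidulin Codes under Crisscross Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gadouleau and Yan showed that a maximum rank distance (MRD) code of
$m\times n$ arrays over $\GF(q)$, $n\le m$, decoded up to rank $t$,
has decoder error probability $O(q^{-t^2})$ if errors of equal rank
are equiprobable. They proposed this assumption as an approximation
of crisscross errors. In this paper, we remove the approximation for
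Gabidulin codes. If \emph{any} set of rows and columns is overwritten
with uniformly random symbols, the decoder error probability is
$O(q^{-t^2+\lfloor\tau^2/4\rfloor})$, where $\tau=\max\{t-m+n,0\}$.
This is always $O(q^{-3t^2/4})$, and it is $O(q^{-t^2})$ for
$m\ge n+t$. Certain Gabidulin codes of dimension one attain the bound
within a factor $O(q^t)$. If instead crisscross errors of equal weight
are equiprobable, the probability is $O(4^tq^{-t^2})$. The proofs
count codewords by means of B\'ezout's theorem. We also show that, for
unrestricted codes of square arrays, the best coefficient of $t^2$
that the minimum distance guarantees for every set of rows and
columns is $1/4$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Rank metric codes \cite{delsarte,gabidulin,roth91} protect $m\times n$
arrays over $\GF(q)$ against crisscross errors, which affect a few
rows and a few columns. When more than $t$ of these lines are
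affected, a bounded rank distance decoder with radius $t$ may return
a wrong codeword. In the Hamming metric, the probability of such a
decoder error was studied by McEliece and Swanson \cite{mceliece},
Cheung \cite{cheung}, and Tolhuizen \cite{tolhuizen}.

For linear maximum rank distance (MRD) codes with $n\le m$, Gadouleau
and Yan \cite{gy06,gy08} proved that the decoder error probability is
less than $K_q^{-2}q^{-t^2}$, where $K_q=\prod_{j\ge1}(1-q^{-j})$,
provided that errors of equal rank are equiprobable. In \cite{gy09}
they obtained the bound
\begin{equation}\label{eq:known}
K_q^{-2}q^{-t(t+m-n)}
\end{equation}
for every code with minimum distance $2t+1$, with an extra factor
$q^{-m}$ for distance $2t+2$, provided that errors with the same row
space are equiprobable. They also showed that MRD codes attain these
bounds up to a constant factor.

What remains to be improved is therefore mainly the assumption on the
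channel. It was introduced in \cite{gy06} as an approximation of
crisscross errors, without an estimate of the quality of the
approximation. When both rows and columns are affected, errors with
the same row space are far from equiprobable, and (\ref{eq:known})
does not apply.

In this paper, we bound the decoder error probability for crisscross
errors themselves. We consider two models, which are compared in
\cite{bitzer}. In the first, some lines are selected and their entries
are replaced by independent uniform symbols. Roth \cite{roth97} used
this model to design codes with reduced redundancy. In the second,
which is the model that \cite{gy06} set out to approximate, crisscross
errors of equal weight are equiprobable. We assume $n\le m$ and minimum
distance at least $2t+1$, and all implied constants are absolute. Our
contributions are the following.
\begin{itemize}
\item We bound the number of codewords of a Gabidulin code that have
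small rank outside a given set of lines
(Proposition~\ref{prop:count}). The bound does not depend on $m$.

\item In the first model, we show that every Gabidulin code has
decoder error probability $O(q^{-t^2+\lfloor\tau^2/4\rfloor})$ for
every set of lines, where $\tau=\max\{t-m+n,0\}$
(Proposition~\ref{prop:main}). For all $q$, $t$, and $m-n$, some
Gabidulin code attains this within a factor $O(q^t)$
(Proposition~\ref{prop:tight}). In particular, the bound of
\cite{gy06} does not extend to this model, and for square Gabidulin
codes the worst-case exponent is $3t^2/4+O(t)$.

\item In the second model, we prove the bound $O(4^tq^{-t^2})$ for
every Gabidulin code (Proposition~\ref{prop:cover}). For these codes,
this establishes the exponent suggested in \cite{gy06}, up to a term
linear in $t$.

\item For other codes in the first model, we prove the bound
$O(q^{-t(t+m-n)})$ for linear MRD codes with $q^{mk}$ codewords and
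$(m-k)^2\le4(k+1)$ (Proposition~\ref{prop:linear}). We also prove the
bound $O(q^{-(t+1)^2/4})$ for all codes with $m=n$, and show that the
coefficient $1/4$ is optimal in that class
(Propositions~\ref{prop:all} and~\ref{prop:tightall}).
\end{itemize}
Our starting point is a union bound, which also replaces $K_q^{-2}$ by
$K_q^{-1}$ in (\ref{eq:known}) (Proposition~\ref{prop:rank}). We do
not determine the worst-case exponent over all MRD codes, and we have
not optimized the constants for crisscross errors.

Section~\ref{sec:prelim} fixes the notation and the error models.
Section~\ref{sec:properties} proves the counting bound for Gabidulin
codes. Section~\ref{sec:dep} derives the upper bounds on the decoder
error probability, and Section~\ref{sec:tight} gives the lower bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Rank metric and Gabidulin codes}
Throughout, $t\ge1$, $2t+1\le n\le m$, and $\Delta=m-n$. Let
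$\F=\GF(q^m)$ and let $\Omega$ be its algebraic closure. Subspaces and
linear maps are over $\GF(q)$. The number of $j$-dimensional subspaces
of an $n$-dimensional space satisfies
\begin{equation}\label{eq:gauss}
1\le q^{-j(n-j)}\gb nj\le\prod_{i=1}^j(1-q^{-i})^{-1}<K_q^{-1}.
\end{equation}
Among the matrices of any given size, a fraction greater than $K_q$
have full rank.

Let $G$ be an $n$-dimensional subspace of $\F$. After fixing arbitrary
bases of $G$ and $\F$, we identify $m\times n$ arrays with linear maps
$G\to\F$. A code $C$ is a set of arrays, and the distance between two
arrays is the rank of their difference. If $C$ has minimum distance at
least $n-k+1$, then two codewords that agree on a $k$-dimensional
subspace of $G$ are equal. Hence $|C|\le q^{mk}$, and $C$ is called
MRD when equality holds. In that case every linear map from a
$k$-dimensional subspace of $G$ to $\F$ extends to exactly one
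codeword.

A linearized polynomial has the form $f=\sum_jf_jZ^{q^j}$, and $\deg f$
denotes the largest $j$ with $f_j\ne0$. The roots of a nonzero $f$
form a subspace of dimension at most $\deg f$. The \emph{Gabidulin
code} of dimension $k$ consists of the restrictions to $G$ of the
linearized polynomials over $\F$ with $\deg f<k$. It is MRD
\cite{gabidulin}.

For a finite subspace $V$ of $\Omega$, let $\Lambda_V$ be the unique
linearized polynomial with $\deg\Lambda_V=\dim V$ that vanishes on $V$
and in which $Z$ has coefficient $1$. A linearized polynomial vanishes
on $V$ if and only if it equals $g\circ\Lambda_V$ for a linearized
polynomial $g$, which is then unique \cite{ore}.

\subsection{Crisscross errors}
\begin{definition}[Crisscross space]
Let $A\subseteq G$ have codimension $b$ and let $I\subseteq\F$ have
dimension $a$. Then
$$L(A,I)=\{\be:\be(A)\subseteq I\}$$
is a crisscross space of type $(a,b)$. We write $N=n-b=\dim A$.
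\end{definition}

When $A$ and $I$ are spanned by basis vectors, $L(A,I)$ is the set of
arrays that vanish outside $a$ given rows and $b$ given columns. The
part of an array $\bc$ outside these lines then has rank
$N-\dim(A\cap\bc^{-1}(I))$. For every crisscross space,
\begin{equation}\label{eq:size}
|L(A,I)|=q^{mb+aN}=q^{m(a+b)-a\Delta-ab}.
\end{equation}
A \emph{cover} of an array is a set of lines containing all its
nonzero entries, and the \emph{weight} of the array is the least size
of a cover \cite{roth91}. The weight lies between the rank and $n$.

Let $C$ have minimum distance at least $2t+1$. After a translation, we
may assume that the transmitted codeword is $\mathbf0$. The error $\be$
causes a decoder error if $\rk(\be-\bc)\le t$ for some nonzero
$\bc\in C$, and this $\bc$ is then unique. We denote the probability of
a decoder error by $P_E(t;L)$ when $\be$ is uniform on a crisscross
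space $L$, and by $P_E^{\times}(t;u)$ when $\be$ is uniform on the
arrays of weight $u$. A bound on $P_E(t;L)$ that holds for all $L$
remains valid if the lines are chosen at random, or by an adversary who
knows the transmitted codeword.

\subsection{B\'ezout's theorem}
Consider polynomials over $\Omega$ in two groups of variables,
$\mathbf z\in\Omega^k$ and $\mathbf v\in\Omega^D$. Let $\sigma_k$ be
the $k$-th elementary symmetric function. We use the bihomogeneous
B\'ezout inequality: \emph{if $F_i$ has degree at most $d_i$ in
$\mathbf z$ and at most $1$ in $\mathbf v$, where $d_i\ge1$, then
$F_1,\dots,F_{k+D}$ have at most}
\begin{equation}\label{eq:bezout}
\sigma_k(d_1,\dots,d_{k+D})
\end{equation}
\emph{isolated common zeros.} The number (\ref{eq:bezout}) is the
intersection number of divisors of bidegrees $(d_i,1)$ on
$\mathbb P^k\times\mathbb P^D$. In any characteristic, each isolated
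point contributes at least one to it, and the other components
contribute nonnegatively \cite[Ch.~12]{fulton}.

\section{Properties of Gabidulin codes}\label{sec:properties}
Our aim in this section is to count the codewords that map a large
subspace of $A$ into $I$. They solve an overdetermined polynomial
system, whose equations have degrees $1,q,q^2,\dots$ in suitable
variables. We obtain a good bound by showing that most of the
equations needed in (\ref{eq:bezout}) can be taken from those of
lowest degree.

\subsection{Two lemmas on polynomial systems}
\begin{lemma}[Truncated factorizations]\label{lemma:finite}
Let $k\ge1$ and $w\ge0$, and let $\psi$ and $P$ be linearized
polynomials over $\Omega$ with $\psi_0=1$. Only finitely many pairs
$(h,f)$ of linearized polynomials over $\Omega$ satisfy $h_0=1$,
$\deg h\le w$, $f\ne0$, $\deg f<k$, and
\begin{equation}\label{eq:trunc}
(h\circ\psi\circ f)_p=P_p\qquad(0\le p<k+w).
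\end{equation}
\end{lemma}
\begin{IEEEproof}
If $j$ is the least index with $f_j\ne0$, write
$f=\tilde f\circ Z^{q^j}$. Then $(h,\tilde f)$ satisfies a system of
the same form, with $k-j$ in place of $k$ and with the coefficients of
$P$ shifted by $j$. It thus suffices to treat the case $f_0=P_0\ne0$.

Suppose that there are infinitely many solutions. The solution set
then contains an irreducible affine curve. View the $h_i$ and $f_j$ as
elements of its function field. One of them is nonconstant and hence
has a pole. So there is a non-archimedean absolute value, trivial on
$\Omega$, for which the largest of the numbers
$$|h_i|^{1/(q^i-1)},\quad|f_j|^{1/(q^j-1)}\qquad(i,j\ge1)$$
is some $\lambda>1$. Let $i^*$ and $j^*$ be the largest indices with
$|h_{i^*}|=\lambda^{q^{i^*}-1}$ and $|f_{j^*}|=\lambda^{q^{j^*}-1}$.
They exist since $|h_0|=|f_0|=1$, and $p=i^*+j^*$ satisfies
$1\le p<k+w$. Equation~(\ref{eq:trunc}) reads
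\begin{equation}\label{eq:coef}
P_p=\sum_{i+l+j=p}h_i\,\psi_l^{q^i}f_j^{q^{i+l}}.
\end{equation}
The term with indices $(i,l,j)$ has absolute value at most
$$\lambda^{q^i-1+q^{i+l}(q^j-1)}=\lambda^{q^p-1-(q^{i+l}-q^i)}.$$
It can reach $\lambda^{q^p-1}$ only if $l=0$, $i\le i^*$, and
$j\le j^*$, that is, only for $(i^*,0,j^*)$. That term does reach this
value. Hence $|P_p|=\lambda^{q^p-1}>1$, which contradicts
$P_p\in\Omega$.
\end{IEEEproof}

The next lemma uses the standard device of replacing surplus equations
by generic linear combinations \cite{sommese}.

\begin{lemma}\label{lemma:bezout}
Let $R\ge k+D\ge\ell\ge1$. For $1\le i\le R$, let $F_i$ have degree at
most $d_i$ in $\mathbf z\in\Omega^k$ and at most $1$ in
$\mathbf v\in\Omega^D$, where $1\le d_1\le\dots\le d_R$. Let
$\mathcal O$ be a Zariski open set in which the zero set of
$F_1,\dots,F_{k+D-\ell}$ has dimension at most $\ell$. Then
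$F_1,\dots,F_R$ have at most
$$\sigma_k(d_1,\dots,d_{k+D-\ell},\,d_{R-\ell+1},\dots,d_R)$$
isolated common zeros in $\mathcal O$.
\end{lemma}
\begin{IEEEproof}
Let $J=\{k+D-\ell+1,\dots,R-\ell\}$. If $J$ is empty, apply
(\ref{eq:bezout}). Otherwise, for $\beta\in\Omega^{\ell\times|J|}$ put
$$F'_i=F_{R-\ell+i}+\sum_{j\in J}\beta_{ij}F_j\qquad(1\le i\le\ell).$$
Let $\mathcal V$ be the set of zeros of $F_1,\dots,F_{k+D-\ell}$ in
$\mathcal O$ at which some $F_j$ with $j\in J$ is nonzero. For a given
point of $\mathcal V$, the matrices $\beta$ for which all $F'_i$ vanish
at that point form an affine space of dimension $\ell(|J|-1)$. All such
pairs of a point and a matrix therefore form a variety of dimension at
most $\ell|J|$. Its projection to $\Omega^{\ell\times|J|}$ has a
finite, possibly empty, fiber over some $\beta$.

For this $\beta$, the zero set in $\mathcal O$ of
$F_1,\dots,F_{k+D-\ell},F'_1,\dots,F'_\ell$ consists of that of
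$F_1,\dots,F_R$ and finitely many other points. Isolated zeros thus
remain isolated. Since $F'_i$ has degree at most $d_{R-\ell+i}$ in
$\mathbf z$, the claim follows from (\ref{eq:bezout}).
\end{IEEEproof}

\subsection{Rank distribution outside a set of lines}
In this subsection, $C$ is a Gabidulin code of dimension $k$, and
$L(A,I)$ has type $(a,b)$. Let $B_s$ be the number of nonzero codewords
$\bc$ with $\dim(A\cap\bc^{-1}(I))=s$. A nonzero codeword has a kernel
of dimension less than $k$, so $B_s=0$ for $s\ge k+a$.

\begin{proposition}\label{prop:count}
Let $k\le s\le N$ and $s<k+a$, and put $w=N-s$ and $\ell=k+a-s$. Then
\begin{equation}\label{eq:count}
B_s\le q^{(s-k)\min\{k,\ell\}}\gb{k+w+\ell}{k}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Consider the equation
\begin{equation}\label{eq:key}
h\circ\Lambda_I\circ f=g\circ\Lambda_A
\end{equation}
in linearized polynomials over $\Omega$ with $\deg f<k$, $\deg h\le w$,
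$h_0=1$, and $\deg g<\ell$. (It is a variant of the key equation of
Welch--Berlekamp decoding \cite{loidreau}.)

In any solution, $\Lambda_I(f(A))$ consists of roots of $h$ and so has
dimension at most $w$. Hence $f$ maps into $I$ a subspace of $A$ of
dimension $s\ge k$. As $f$ is determined by its values on this
subspace, and $A$ and $I$ are finite, only finitely many $f$ occur in
solutions of (\ref{eq:key}).

Now let $f$ represent a codeword counted by $B_s$. Then
$V=\Lambda_I(f(A))$ has dimension exactly $w$, so (\ref{eq:key}) forces
$h=\Lambda_V$. With this $h$, the left side vanishes on $A$ and has
degree at most $w+a+k-1=N+\ell-1$. Thus exactly one $g$ completes the
solution. Each codeword counted by $B_s$ therefore gives an isolated
solution of (\ref{eq:key}).

Substitute $f_0=z_0$ and $f_j=z_j^{q^j}-z_j$ for $1\le j<k$. These
polynomials are separable, so every $f$ comes from exactly
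$q^{k(k-1)/2}$ vectors $\mathbf z\in\Omega^k$. Let $\mathbf v$ consist
of the $D=w+\ell$ unknown coefficients of $h$ and $g$. Comparing the
coefficients of $Z^{q^p}$ in (\ref{eq:key}), for $0\le p<N+\ell$, gives
$R=N+\ell\ge k+D$ equations. As in (\ref{eq:coef}), $f_j$ enters
equation $p$ only through $f_j^{q^{p-j}}$. Hence this equation has
degree at most $q^p$ in $\mathbf z$ and at most $1$ in $\mathbf v$. The
system has at least $q^{k(k-1)/2}B_s$ isolated zeros in the open set
$\mathcal O$ where $f\ne0$.

By Lemma~\ref{lemma:finite}, for each fixed $g$ the first
$k+w=k+D-\ell$ equations have finitely many zeros in $\mathcal O$.
Their zero set in $\mathcal O$ thus has dimension at most $\ell$, and
Lemma~\ref{lemma:bezout} gives
\begin{multline*}
q^{k(k-1)/2}B_s\\
\le\sigma_k(1,q,\dots,q^{k+w-1},\,q^N,\dots,q^{N+\ell-1}).
\end{multline*}
The last $\ell$ arguments are $q^{s-k}$ times
$q^{k+w},\dots,q^{k+w+\ell-1}$, and each monomial of $\sigma_k$
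contains at most $\min\{k,\ell\}$ of them. The identity
$\sigma_k(1,q,\dots,q^{j-1})=q^{k(k-1)/2}\gb jk$ now yields
(\ref{eq:count}).
\end{IEEEproof}

Since $\ell\le k$ exactly when $s\ge a$, it follows from
(\ref{eq:gauss}) and (\ref{eq:count}) that for all $s\ge k$,
\begin{equation}\label{eq:Bs}
B_s\le K_q^{-1}\cdot
\begin{cases}
q^{kN+s(a-s)}&\text{if }s\ge a,\\
q^{kN+k(a-s)}&\text{if }s\le a.
\end{cases}
\end{equation}
For comparison, counting restrictions to $k$-dimensional subspaces of
$A$ gives only $B_s\le q^{ak}\gb Nk/\gb sk$, which has order
$q^{kN+k(a-s)}$. Proposition~\ref{prop:count} gains a factor
$q^{(s-k)(s-a)}$ when $s\ge a$.

\begin{corollary}\label{cor:T}
Let $T_x$ be the number of pairs $(\bc,X)$ in which $\bc$ is a nonzero
codeword, $X\subseteq A$ has dimension $x$, and $\bc(X)\subseteq I$.
For $x>k$,
$$T_x\le3K_q^{-2}q^{kN+x(a-x)}.$$
\end{corollary}
\begin{IEEEproof}
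We have $T_x=\sum_{s\ge x}\gb sxB_s$. Divide each term by
$K_q^{-2}q^{kN+x(a-x)}$. By (\ref{eq:gauss}) and (\ref{eq:Bs}), the
quotient is at most $q^{-(s-a)(s-x)}$ if $s\ge a$, and at most
$q^{-(a-s)(x-k)}$ if $s<a$. The quotients of the first kind sum to at
most $\sum_{i\ge0}q^{-i^2}<2$, and those of the second kind to at most
$\sum_{i\ge1}q^{-i}\le1$.
\end{IEEEproof}

\section{Decoder error probability under crisscross errors}
\label{sec:dep}
\subsection{A union bound}
A decoder error occurs exactly when $\be$ agrees with a nonzero
codeword on some subspace $U\subseteq G$ of dimension $n-t$. We bound
the probability of this event separately for each $U$. The
corresponding covering of a ball by subspaces was used in
\cite[Lemma~9]{gy08} to bound its volume.

Fix $L=L(A,I)$ of type $(a,b)$. For each such $U$ we write
$$X=U\cap A,\qquad x=\dim X,\qquad y=n-t-x,$$
so that $0\le y\le b$ and $N-x=t-b+y$. We also put
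$C_X=\{\bc\in C:\bc(X)\subseteq I\}$ and
$$\pi(U)=(|C_X|-1)\,q^{-ax-my}.$$

\begin{lemma}\label{lemma:union}
Let $C$ be any code that contains $\mathbf0$ and has minimum distance
at least $n-k+1$, where $1\le k\le n-2t$. Then
$P_E(t;L)\le\sum_U\pi(U)$. Moreover:
\begin{enumerate}
\item $\pi(U)\le q^{-m(n-t-k)}$ if $x\le k$;
\item $\pi(U)=0$ if $x\ge k+a$;
\item for $0\le y\le b$, each $X\subseteq A$ of dimension $n-t-y$
arises from exactly $q^{y(N-x)}\gb by<K_q^{-1}q^{yt}$ subspaces $U$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The restriction of $\be$ to $U$ is uniform on the $q^{ax+my}$ linear
maps $U\to\F$ that send $X$ into $I$. This gives the first assertion.

If $x\le k$, extend $X$ to a $k$-dimensional subspace. A codeword is
determined by its restriction to it, so $|C_X|\le q^{ax+m(k-x)}$, which
gives 1). If $x\ge k+a$, every element of $C_X$ has a kernel of
dimension at least $k$ and is zero, which gives 2). For 3), note that
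$U/X$ can be any $y$-dimensional subspace of $G/X$ that meets $A/X$
trivially, and that $(N-x)+(b-y)=t$.
\end{IEEEproof}

When $k=n-2t$, the subspaces in 1) contribute at most
\begin{equation}\label{eq:mainterm}
\gb ntq^{-mt}<K_q^{-1}q^{-t(t+\Delta)}.
\end{equation}
Since $x=k+t-y$, the subspaces not covered by 1) or 2) have
\begin{equation}\label{eq:range}
0\le y\le b,\qquad0<t-y<a.
\end{equation}
There are none when only columns are affected. The same reasoning
sharpens (\ref{eq:known}) in its own setting.

\begin{proposition}\label{prop:rank}
If $C$ has minimum distance at least $2t+1$ and errors with the same
row space are equiprobable, then the decoder error probability is less
than $K_q^{-1}q^{-t(t+\Delta)}$.
\end{proposition}
\begin{IEEEproof}
Condition on the row space of $\be$, or equivalently on its kernel $A$,
and let $k=n-2t$. The restriction of $\be$ to $U$ is uniform on the
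$\prod_{i<y}(q^m-q^i)$ maps with kernel $X$. If $x\ge k$, no nonzero
codeword restricts to such a map. If $x<k$, a codeword is determined by
its restriction to a $k$-dimensional subspace between $X$ and $U$, so
at most $\prod_{i<k-x}(q^m-q^i)$ codewords do. Now $k-x=y-t$ and
$y\le m-t$. The probability for $U$ is therefore at most
$$\prod_{i=y-t}^{y-1}(q^m-q^i)^{-1}<q^{-mt}\prod_{j>t}(1-q^{-j})^{-1}.$$
Multiplying by $\gb nt$ and using (\ref{eq:gauss}) completes the proof.
\end{IEEEproof}

\subsection{Gabidulin codes}
Let $\gamma(a,b)$ be the maximum of $0$ and the numbers
$y(t-\Delta-y)$ for integers $y$ satisfying (\ref{eq:range}). With
$\tau=\max\{t-\Delta,0\}$, we have
$\gamma(a,b)\le\lfloor\tau^2/4\rfloor$. We can now prove our main
result.

\begin{proposition}\label{prop:main}
Let $C$ be a Gabidulin code with minimum distance at least $2t+1$. For
every crisscross space $L$, of any type $(a,b)$,
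\begin{align*}
P_E(t;L)&<13K_q^{-3}q^{-t^2+\gamma(a,b)}\\
&\le13K_q^{-3}q^{-t^2+\lfloor\tau^2/4\rfloor}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
The code $C$ is contained in the Gabidulin code of dimension $n-2t$,
and passing to that code cannot decrease $P_E(t;L)$. So let $k=n-2t$.
Fix $y$ satisfying (\ref{eq:range}). By Lemma~\ref{lemma:union} and
Corollary~\ref{cor:T}, the subspaces $U$ with this value of $y$
contribute at most
$$K_q^{-1}q^{yt}\,T_x\,q^{-ax-my}\le3K_q^{-3}q^{y(t-m)+kN-x^2}.$$
Substituting $x=k+t-y$, $N=k+2t-b$, and $m=k+2t+\Delta$, we find that
the last exponent equals
$$-t^2+y(t-\Delta-y)-k(b-y).$$
Here $k(b-y)\ge0$. The quadratic $y(t-\Delta-y)$ takes each integer
value at most twice, and it is at most $\gamma(a,b)$ in the range
(\ref{eq:range}). As $2\sum_{i\ge0}q^{-i}\le4$, the sum over $y$ is at
most $12K_q^{-3}q^{-t^2+\gamma(a,b)}$. It remains to add
(\ref{eq:mainterm}).
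\end{IEEEproof}

We turn to the second model. By (\ref{eq:size}), sets of lines with
many rows and many columns carry relatively few errors, and we shall
see that this compensates for the loss $\gamma(a,b)$. We first need to
know that many arrays have a unique smallest cover. The criterion below
is taken from \cite[Theorem~23]{bitzer}; we give an estimate that is
uniform in the parameters.

\begin{lemma}\label{lemma:cover}
Fix $a$ rows and $b$ columns with $u=a+b<n$. Among the arrays covered
by these lines, a fraction at least $K_q^4$ have no other cover of size
at most $u$.
\end{lemma}
\begin{IEEEproof}
Call the remaining lines clean, and take a uniformly random array
covered by the fixed lines. There are $n-b\ge a+1$ clean columns. Mark
one of them and examine the $a$ fixed rows in turn. At step $i$, there
are $i$ marked columns. With probability at least
$(1-q^{-i})(1-q^{-(a+1-i)})$, the $i$-th row has a nonzero entry in a
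marked column and one in an unmarked clean column. In that case, join
two such columns by an edge and mark the second.

All $a$ steps succeed with probability at least $K_q^2$. The edges then
form a tree, so any $i\ge1$ fixed rows have nonzero entries in at least
$i+1$ clean columns. Since $m-a\ge b+1$, the transposed statement for
the fixed columns and the clean rows holds independently, with
probability at least $K_q^2$. When both hold, a cover that omits some
fixed lines must contain strictly more clean lines than it omits.
\end{IEEEproof}

\begin{proposition}\label{prop:cover}
Let $C$ be a Gabidulin code with minimum distance at least $2t+1$. For
$t<u\le n$,
\begin{align*}
P_E^{\times}(t;u)&<26K_q^{-7}\bigl(1+q^{-(u-t)/4}\bigr)^{2u}q^{-t^2}\\
&<1820K_q^{-7}\,4^tq^{-t^2}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
If $u=n$, the arrays of weight $u$ include those of full rank, and so
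form a fraction greater than $K_q$ of the crisscross space of type
$(0,n)$. The first inequality then follows from
Proposition~\ref{prop:main}, as $\gamma(0,n)=0$.

Let $u<n$, and let $L$ range over the spaces defined by sets of $u$
lines. At most $\sum_L|L|P_E(t;L)$ arrays of weight $u$ cause a decoder
error. Lemma~\ref{lemma:cover}, applied to sets of columns, shows that
there are at least $K_q^4\binom nuq^{mu}$ arrays of weight $u$. By
(\ref{eq:size}) and Proposition~\ref{prop:main},
\begin{multline}\label{eq:mix}
P_E^{\times}(t;u)<13K_q^{-7}q^{-t^2}\\
\cdot\sum_{a+b=u}\frac{\binom ma\binom nb}{\binom nu}\,
q^{-a\Delta-ab+\gamma(a,b)}.
\end{multline}
Since $\binom{i+1}a\le(a+1)\binom ia\le q^a\binom ia$ for $i\ge a$, we
have $\binom maq^{-a\Delta}\le\binom na$. Also,
\begin{equation}\label{eq:binom}
\frac{\binom na\binom nb}{\binom nu}
=\binom ua\prod_{i=0}^{a-1}\frac{n-i}{n-b-i}\le\binom ua^2,
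\end{equation}
because the product is largest when $n=u$.

Let $j=\min\{a,b\}$ and $v=u-t$. We claim that
$ab-\gamma(a,b)\ge jv/2$. If $\gamma(a,b)=0$, this follows from
$ab\ge ju/2$. Otherwise $\gamma(a,b)\le y(t-y)$ for some $y$ satisfying
(\ref{eq:range}). Then $ab-\gamma(a,b)$ is at least $b(a-t+y)$ and at
least $a(b-y)$, and these two numbers add up to at least $jv$.

The sum in (\ref{eq:mix}) is thus at most
$$2\sum_j\binom uj^2q^{-jv/2}\le2\bigl(1+q^{-v/4}\bigr)^{2u},$$
which proves the first inequality. For the second, with $v=u-t$ in all
cases, note that
$$(1+q^{-v/4})^{2t+2v}\le4^t\exp(2v\,2^{-v/4})<70\cdot4^t,$$
since $v\,2^{-v/4}\le4/(e\ln2)$.
\end{IEEEproof}

The first bound in Proposition~\ref{prop:cover} is $O(q^{-t^2})$
whenever $u-t\ge4\log_qt$. The factor $4^t$ is therefore needed only
for weights close to $t$.

\subsection{Other codes}
For linear MRD codes of high rate, duality can take the place of
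Proposition~\ref{prop:count}, and no loss in the exponent occurs.

\begin{proposition}\label{prop:linear}
Let $C$ be a $\GF(q)$-linear MRD code with $q^{mk}$ codewords, where
$1\le k\le n-2t$ and $(m-k)^2\le4(k+1)$. For every crisscross space
$L$,
$$P_E(t;L)\le3\gb ntq^{-m(n-t-k)}<3K_q^{-1}q^{-t(t+\Delta)}.$$
\end{proposition}
\begin{IEEEproof}
Put $\rho=q^{-m(n-t-k)}$. By Lemma~\ref{lemma:union} we may assume
$N>k$. The dual of the space of arrays is $G\otimes\F^\vee$, where
$\F^\vee$ is the dual of $\F$. The annihilator of $L(X,I)$ is
$X\otimes I^\perp$. Let $H(X,I)=C^\perp\cap(X\otimes I^\perp)$.
Counting dimensions gives
\begin{equation}\label{eq:dual}
|C\cap L(X,I)|=q^{mk-x(m-a)}|H(X,I)|.
\end{equation}
Choose $I'\subseteq I$ of dimension $a'=\min\{a,N-k\}$. By
(\ref{eq:dual}),
$$\pi(U)\le\rho\,|H(X,I)|\le\rho\,|H(X,I')|.$$
If $X'\subseteq A$ has dimension $k+a'$, then
$C\cap L(X',I')=\{\mathbf0\}$. Applying (\ref{eq:dual}) to $(X',I')$
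gives
\begin{equation}\label{eq:H}
|H(X',I')|=q^{a'(m-k-a')}\le q^{(m-k)^2/4}\le q^{k+1}.
\end{equation}

Define the support of an element of $G\otimes\F^\vee$ as the smallest
subspace $Y$ for which it lies in $Y\otimes\F^\vee$. Every linear map
on a subspace of dimension at most $k$ extends to a codeword, so each
nonzero element of $C^\perp$ has a support of dimension at least $k+1$.

Let $x<k+a'$. Choose $X'\subseteq A$ of dimension $k+a'$ uniformly, and
then $X\subset X'$ of dimension $x$ uniformly. The probability that $X$
contains the support of a given nonzero element of $H(X',I')$ is at
most the same probability for a random hyperplane of $X'$, which is
less than $q^{-(k+1)}$. By (\ref{eq:H}), the mean of $|H(X,I')|$ is at
most $2$. By part 3) of Lemma~\ref{lemma:union}, all subspaces $U$ with
$x<k+a'$ together contribute at most $2\rho\gb nt$.

If $k+a'\le x<k+a$, then $k+a'=N$ and $X=A$. The number of such $U$ is
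at most $\gb bt\le q^{-tN}\gb nt$, and $tN\ge k+1$. By (\ref{eq:H})
they contribute at most $\rho\gb nt$. All remaining $U$ have
$\pi(U)=0$.
\end{IEEEproof}

For square codes with minimum distance $2t+1$, the condition
$(m-k)^2\le4(k+1)$ reads $n\ge t^2+2t-1$. Our last upper bound uses
only the minimum distance.

\begin{proposition}\label{prop:all}
Let $m=n$, and let $C$ be any code with minimum distance at least
$2t+1$. For every crisscross space $L$,
$$P_E(t;L)<4K_q^{-2}q^{-(t+1)^2/4}.$$
\end{proposition}
\begin{IEEEproof}
Transposition exchanges the types $(a,b)$ and $(b,a)$, so we may assume
$a\le b$. Let $k=n-2t$, and let $y$ satisfy (\ref{eq:range}). Fix
$I'\subset I$ of dimension $x-k=t-y$. If two elements of $C_X$ agree on
$X$ modulo $I'$, their difference has a kernel of dimension at least
$k$, so they are equal. Hence $|C_X|\le q^{x(a-t+y)}$ and
$\pi(U)\le q^{-x(t-y)-ny}$. There are at most $K_q^{-1}q^{x(t-b+y)}$
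choices of $X$. By Lemma~\ref{lemma:union}, this value of $y$
contributes at most
$$K_q^{-2}q^{x(2y-b)+y(t-n)}=K_q^{-2}q^{-y^2-x(b-y)}.$$

Let $\mu=(t+1)/2$. If $y\ge\mu$, then $y^2\ge\mu^2+(y-\mu)^2$. If
$y<\mu$, put $z=t+1-y$. Then $x\ge z$ and $b\ge a\ge z>y$, so
$$y^2+x(b-y)\ge y^2+z(z-y)=\mu^2+3(y-\mu)^2.$$
Since $2\mu$ is an integer, $\sum_{y\in\mathbb Z}q^{-(y-\mu)^2}<3$. The
sum over $y$ is thus less than $3K_q^{-2}q^{-\mu^2}$. We add
(\ref{eq:mainterm}) and use $t\ge\mu$.
\end{IEEEproof}

\section{Tightness of the bounds}\label{sec:tight}
In this section, we show that the coefficients of $t^2$ in
Propositions~\ref{prop:main}, \ref{prop:cover}, and~\ref{prop:all}
cannot be improved. All three lower bounds rest on the following count.

\begin{lemma}\label{lemma:lower}
Let $C$ have minimum distance at least $2t+1$, and let $L=L(A,I)$ have
type $(a,b)$. If $M$ nonzero codewords $\bc$ satisfy
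$\dim(A\cap\bc^{-1}(I))=N-t$, then
$$P_E(t;L)\ge Mq^{bt-a(N-t)-mb}.$$
\end{lemma}
\begin{IEEEproof}
Let $\bc$ be such a codeword, and let $X=A\cap\bc^{-1}(I)$. For
$\be\in L$, the kernel of $\be-\bc$ meets $A$ inside $X$, so its
dimension is at most $n-t$. Hence $\be$ agrees with $\bc$ on at most
one subspace $U$ of dimension $n-t$. There are $q^{bt}$ such subspaces
with $U\cap A=X$, and agreement on each has probability
$q^{-a(N-t)-mb}$. The events for distinct codewords are disjoint.
\end{IEEEproof}

\begin{proposition}\label{prop:tight}
For all $q$, $t\ge1$, and $\Delta\ge0$, there are a Gabidulin code with
$n=2t+1$, $m=n+\Delta$, and $k=1$, and a set of $t+1$ lines, for which
$$P_E(t;L)\ge\tfrac34\,q^{-t^2+\lfloor\tau^2/4\rfloor-t}.$$
\end{proposition}
\begin{IEEEproof}
Let $\theta$ generate the field $\F$ over $\GF(q)$, and let $W_j$ be
the span of $1,\theta,\dots,\theta^{j-1}$. Take $G=W_n$, and use the
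powers of $\theta$ as bases of $G$ and $\F$. Let
$b=\lfloor\tau/2\rfloor$ and $a=t+1-b$, so that $N=t+a$. Put $I=W_a$
and $A=W_{t+a}$.

For every nonzero $\lambda\in W_{t+1}$, the codeword
$\bc=\lambda^{-1}Z$ satisfies $\bc^{-1}(I)=\lambda I\subseteq A$, and
this subspace has dimension $a=N-t$. Lemma~\ref{lemma:lower} gives
\begin{align*}
P_E(t;L)&\ge(q^{t+1}-1)\,q^{bt-a^2-mb}\\
&=(1-q^{-t-1})\,q^{-t^2+b(t-\Delta-b)-(t-b)}.
\end{align*}
Finally, $b(t-\Delta-b)=\lfloor\tau^2/4\rfloor$.
\end{IEEEproof}

For $\Delta=0$, this exceeds $K_q^{-2}q^{-t^2}$ by a factor
$q^{t^2/4-O(t)}$. The same is true when the $t+1$ lines are chosen
uniformly at random, because the set used above is then chosen with
probability at least $2^{-4t-2}$. In view of
Proposition~\ref{prop:cover}, the two models of crisscross errors have
different exponents for this code.

\begin{proposition}\label{prop:tightcover}
Every MRD code with $m=n$ and minimum distance $2t+1$ satisfies
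$P_E^{\times}(t;t+1)\ge\frac18\,4^{-t}q^{-t^2}$.
\end{proposition}
\begin{IEEEproof}
Let $u=t+1$ and $k=n-2t$, and let $L$ be defined by $u$ columns. Then
$a=0$ and $N-t=k-1$. Each $(k-1)$-dimensional subspace of $A$ is the
kernel of exactly $q^n-1$ codewords. Lemma~\ref{lemma:lower} with
$M=(q^n-1)\gb Nt$ gives $P_E(t;L)\ge\frac12q^{-t^2}$.

An element of $L$ that causes a decoder error has rank $u$. So it has
weight $u$ and determines the $u$ columns. Hence at least
$\frac12\binom nuq^{nu-t^2}$ arrays of weight $u$ cause a decoder
error. By (\ref{eq:size}) and (\ref{eq:binom}), there are at most
$4^u\binom nuq^{nu}$ arrays of weight $u$.
\end{IEEEproof}

\begin{proposition}\label{prop:tightall}
Let $n\ge5t+2$, $a+b=t+1$, and $a\le b+\Delta$. There are a code with
minimum distance $2t+1$, a transmitted codeword, and a set of $a$ rows
and $b$ columns for which
$$P_E(t;L)>K_q\,q^{-b(b+\Delta)}.$$
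\end{proposition}
\begin{IEEEproof}
Let $s=n-b-t$, so that $3t+1\le s\le m-a-t$. Take a Gabidulin code of
$s\times(3t+1)$ arrays with dimension $t+1$, and hence with minimum
distance $2t+1$. Split each of its codewords into blocks
$(\mathbf P,\mathbf Q,\mathbf R,\mathbf S)$ of $a$, $b$, $t$, and $t$
columns. Every $s\times(t+1)$ matrix occurs exactly once as
$(\mathbf P,\mathbf Q)$. Keep the $M>K_qq^{s(t+1)}$ codewords for which
it has full rank. For each of them, pad $\mathbf Q$ and $\mathbf S$
with zero rows to height $m-a-t$, and form the $m\times n$ array
$$\bc=\begin{pmatrix}
\mathbf0&\mathbf0&\mathbf P^T\\
\mathbf0&\mathbf I_t&\mathbf R^T\\
\mathbf Q&\mathbf S&\mathbf S\mathbf R^T
\end{pmatrix},$$
whose row blocks have heights $a,t,m-a-t$ and whose column blocks have
widths $b,t,s$.

Elimination with the identity block $\mathbf I_t$ shows that
$\rk(\bc)=t+a+b=2t+1$. The difference of two distinct such arrays is
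block triangular, so its rank is at least
$$\rk(\mathbf P-\mathbf P',\mathbf R-\mathbf R')
+\rk(\mathbf Q-\mathbf Q',\mathbf S-\mathbf S')\ge2t+1.$$
Together with $\mathbf0$, these arrays thus form a code with minimum
distance $2t+1$. Each of them has rank $t$ outside the first $a$ rows
and the first $b$ columns. Lemma~\ref{lemma:lower} now gives
$$P_E(t;L)>K_q\,q^{s(t+1)+bt-as-mb}=K_q\,q^{-b(b+\Delta)},$$
as claimed.
\end{IEEEproof}

With $\Delta=0$ and $b=\lceil(t+1)/2\rceil$, this shows that the
coefficient $1/4$ in Proposition~\ref{prop:all} is optimal, and that
for odd $t$ the bound is tight up to a constant. With $\Delta\ge t+1$
and $b=0$, it gives codes whose decoder error probability exceeds $K_q$
however large $t$ is. Unlike (\ref{eq:known}),
Proposition~\ref{prop:main} is therefore not a consequence of the
minimum distance alone.

The codes of Proposition~\ref{prop:tightall} are not MRD. For the class
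of all square MRD codes, our results place the worst-case coefficient
of $t^2$ between $1/4$ and $3/4$, and we leave its value open.

\end{document}
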